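# Unbounded Overshoot of Expected Sojourn Times in Initially Empty Supermarket Models with Hyperexponential Service Times and $d\ge100$ Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

In a large supermarket model with exponential service times, a customer entering an initially empty system expects to stay no longer than in equilibrium. Li and Lui stated an extension of this bound to phase-type service times. We study how far the bound extends, as the number of servers tends to infinity, for Poisson arrivals and hyperexponential service times. In this class the queue lengths are known to increase stochastically to their equilibrium.

For every choice number $d\ge2$ and every load $\rho<1$, we prove that the bound holds on average over the customers arriving in $[0,t]$. At a given arrival time, however, it can fail by an arbitrarily large factor when $d\ge100$. For each such $d$, each load and all large $m$, we construct a service distribution with mean one and at most $m+\log_2m$ phases whose transient expected sojourn time reaches $(d/91)^m$. Its equilibrium sojourn time exceeds that for exponential service by at most a prescribed $\eta>0$. The case $2\le d\le99$ of this second question remains open.

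## 1 Introduction

Randomized load balancing sends each job to the shortest of a few randomly sampled queues. Its standard mathematical form is the supermarket model. For Poisson arrivals, exponential service times, load $\rho<1$ and $d\ge2$ choices, Vvedenskaya, Dobrushin and Karpelevich [15] and Mitzenmacher [12] found that the limiting equilibrium fraction of queues with at least $k$ customers is $\rho^{(d^k-1)/(d-1)}$. With mean service time one, the expected sojourn time is therefore
$$T_{\exp}=\rho^{-1}\sum_{k\ge1}\rho^{(d^k-1)/(d-1)} .$$
Mitzenmacher [12, Theorem 3.11] also showed that, up to a term vanishing with the system size, $T_{\exp}$ bounds the expected sojourn time in a system that starts empty. For $d=1$, the equilibrium value is such a bound for every service distribution, by the monotonicity theorem of Loynes [11].

Phase-type (PH) service times were considered by Li, Lui and Wang [10] and by Li and Lui [8, 9]. The paper [8] states that the fixed point bounds the transient fractions of queues (Theorem 3). It concludes by bounding the expected sojourn time in an initially empty system over $[0,t]$ by its expression for the equilibrium value (Theorem 7).

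For general service times, Aghajani and Ramanan [3] established the hydrodynamic limit. Aghajani, Li and Ramanan [2] used it to compute transient waiting times, and Agarwal and Ramanan [1] described its invariant states. For service times with decreasing hazard rate, Bramson, Lu and Prabhakar [4] proved monotonicity and convergence of the stationary distributions. Van Houdt [14] proved global attraction for a class of mean field models with hyperexponential service times. The monotonicity in [4, 14] controls queue lengths. It does not control the delay of an arriving customer, since lengthening a queue behind a long service may divert that customer to a faster server. That queue length can be a misleading signal was shown by Whitt [16], and it motivates the workload-based routing studied by Hellemans and Van Houdt [6].

We ask whether the true equilibrium sojourn time $T_\infty$ bounds the limiting expected sojourn time $T(t)$ of a customer who arrives at time $t$ in an initially empty system. We take Poisson arrivals and hyperexponential service times, and obtain three results.

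The first is that, for all $d\ge2$ and $\rho<1$,
$$\frac1t\int_0^tT(u)\,du\le T_\infty .$$
Hence the average of $T$ over a window $[t-w,t]$ is at most $(t/w)T_\infty$.

The second and main result is that, for every fixed $d\ge100$ and every fixed $\rho\in(0,1)$, the ratio $\sup_tT(t)/T_\infty$ is unbounded over hyperexponential service distributions. It can grow exponentially with the number of phases, even when one exponential phase accounts for almost all customers and almost all work.

The third is that the factor $t/w$ has the best possible exponent as $d\to\infty$. For $d\ge100$, it cannot be replaced by a constant times $(t/w)^\gamma$ with $\gamma<\log(d/91)/\log(d/43)$.

Two earlier ideas enter the construction. Over many scales, our service distribution imitates the power tail with exponent $d/(d-1)$, which Bramson, Lu and Prabhakar [5] identified as critical for equilibrium tails. Its phases act as a chain of soft thresholds whose composition is a sharp threshold, as in the relay networks of Moore and Shannon [13].

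Section 2 describes the model and its limiting equations. Section 3 proves the bound on average. Section 4 gives a two-phase example and two transient estimates. Section 5 constructs the service distributions, Section 6 proves the main theorem, and Section 7 lists the remaining questions.

## 2 Supermarket Model Description

In this section we fix the notation and collect the facts that connect the finite system to its differential equations.

Customers arrive at $n$ servers as a Poisson process of rate $n\rho$, where $0<\rho<1$. Each customer probes $d\ge2$ servers independently and uniformly, and joins the one with the fewest customers. Ties go to the earliest probe, which has the same law as breaking them at random. Each server works in FCFS order. The system is empty at time $0$.

When a service begins, it is given phase $i\in\{0,\dots,M\}$ with probability $p_i>0$. It then lasts an exponential time with mean $L_i$. We assume $L_0<\dots<L_M$ and $\sum_ip_iL_i=1$. The load carried by phase $i$ is $v_i=\rho p_iL_i$, so $\sum_iv_i=\rho$.

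For $k\ge1$, let $y_{k,i}(t)$ be the limiting fraction of servers with at least $k$ customers and a service in phase $i$. Put $s_0=1$ and
$$x_{k,i}=y_{k,i}-y_{k+1,i},\qquad s_k=\sum_iy_{k,i},\qquad c_k=\sum_i\frac{y_{k,i}}{L_i}.$$
We refer to the number of customers at a server as its *level*. A server at level $k\ge0$ receives customers at rate
$$a_k=\rho\sum_{l=0}^{d-1}s_k^{\,l}s_{k+1}^{\,d-1-l}.$$
This rate is nonincreasing in $k$, and
$$\rho s_k^{d-1}\le a_k\le d\rho s_k^{d-1}.\tag{1}$$
The limiting equations, with $y(0)=0$, are
$$y_{1,i}'=p_ib-\frac{y_{1,i}}{L_i},\qquad b=\rho(1-s_1^d)+c_2,\tag{2}$$
and, for $k\ge1$,
$$y_{k+1,i}'=a_kx_{k,i}+p_ic_{k+2}-\frac{y_{k+1,i}}{L_i}.\tag{3}$$
Here $b$ is the rate at which services begin.

These are also the forward equations of a single queue with arrival rate $a_k(t)$ at level $k$. We call it the *tagged queue*. Its law at time $t$ is given by $y(t)$.

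The sojourn of an arriving customer consists of its own service, the services of those already waiting, and the remainder of the current service. Its expectation is
$$T(t)=1+\sum_{k\ge2}s_k(t)^d+\frac1\rho\sum_iL_i\sum_{k\ge1}a_k(t)x_{k,i}(t).\tag{4}$$
Let $T_n(t)$ be the corresponding expected sojourn time with $n$ servers.

**Remark 1.** The equations in [8] raise the fraction in each phase to the power $d$ separately. Routing depends only on queue lengths, so the correct arrival term is the one in (3), which is also the one used in [9]. We compare $T(t)$ with the actual equilibrium sojourn time, and do not use the closed form in [8].

The next proposition consists of known facts. We include the coupling, which is due to [4], because it is needed again in Section 4.

**Proposition 1.**

*(a) For each $t$, the fractions in the $n$-server system converge in probability to $y(t)$. Also $T_n(t)\to T(t)$, and $T_n(t)$ is bounded uniformly in $n$ and $t$.*

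*(b) Each $s_k(t)$, and hence each $a_k(t)$, is nondecreasing in $t$. As $t\to\infty$, $y(t)$ converges to a fixed point of (2)–(3). The limits $\pi_k=s_k(\infty)$ are summable.*

*(c) The stationary expected sojourn time of the $n$-server system converges to $T_\infty=\rho^{-1}\sum_{k\ge1}\pi_k$.*

**Proof.** Give a server at level $k\ge1$ in phase $i$ the value $U=k-1+L_i$, and give an idle server $U=0$. The jumps of $U$ are bounded. Service gives $U$ drift $-1$ at a busy server, and an arrival adds $1$ on average. The value at the chosen server exceeds that at the first probe by at most $L_M$.

For small $\zeta>0$, the average $\Psi$ of $e^{\zeta U}$ over the servers therefore has drift at most
$$\big(-(1-\rho)\zeta+O(\zeta^2)\big)\Psi+\zeta .$$
Thus queue lengths have an exponential moment bounded uniformly in $n$ and $t$, and also in stationarity.

For (a) we use the argument of Kurtz [7]. The empirical fractions have drift (2)–(3), which is Lipschitz in the supremum norm. A jump at a server at level $k$ has squared $\ell^2$ norm at most $2(k+1)/n^2$. The martingale part thus has mean squared norm $O(1/n)$ on bounded time intervals, and Gronwall's inequality gives convergence. Moreover, $T_n(t)$ is the expectation of (4) evaluated at the empirical fractions. The moment bound gives the rest of (a).

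For (b), describe a server by its level and the age of its current service, with age $0$ when it is idle. Suppose that both coordinates at every server of one system are at most those in a second system. Give the systems the same arrivals and probes. If the first chooses a server whose level is the same in both, then the second chooses that server too.

At each server, generate completions in both systems from the points of one planar Poisson process that lie below the current hazard rate. The hazard rate decreases with age. A completion in the second system is therefore also a completion in the first, unless that server is idle in the first. Hence the order is preserved.

The empty state is minimal, so the state increases stochastically with $t$. The conditional probability that the phase is at least $i$ increases with the age. Thus every sum $\sum_{j\ge i}y_{k,j}(t)$ is nondecreasing. Together with the moment bound, this proves (b).

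Finally, [4, Theorem 2.1] applies to Poisson arrivals, $\rho<1$ and FCFS service with decreasing hazard rate. It states that the stationary law of one queue converges as $n\to\infty$. The limit is the unique law that is stationary for the tagged queue when the arrival rates are computed from that law. The fixed point in (b) is such a law. The moment bound and Little's formula give (c). ∎

Put $H_k(t)=\sum_{l\ge k}s_l(t)$ and $H=\sum_{l\ge2}\pi_l$. Summing (3) and using Proposition 1(b), we get
$$H_{k+1}'=\rho s_k^d-c_{k+1}\ge0\quad(k\ge1),\qquad b=\rho-H_2'.\tag{5}$$
At the fixed point, this gives $c_{k+1}=\rho\pi_k^d$, $b=\rho$ and $\pi_1=\rho$.

**Lemma 1.** *For all $t\ge0$, $k\ge1$ and $0\le i,j\le M$,*
$$y_{k,i}(t)\le v_i(1-e^{-t/L_i}),\tag{6}$$
$$s_{k+1}(t)\le\rho L_js_k(t)^d+\sum_{l>j}v_l.\tag{7}$$

**Proof.** Inequality (6) follows from (2), $b\le\rho$ and $y_{k,i}\le y_{1,i}$. By (5),
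$$\sum_{l\le j}y_{k+1,l}\le L_jc_{k+1}\le\rho L_js_k^d.$$
Applying (6) to the other phases gives (7). ∎

With $j=M$, (7) shows that $\pi_k$ decays at least doubly exponentially.

## 3 An Upper Bound on Average

In this section we bound the total delay of the customers arriving in $[0,t]$. The idea is to charge the last term of (4) to the services that cause it, at the times when they begin.

Consider a pure birth process with the equilibrium rates $a_l(\infty)$, started at level $k$. Let $g_i(k)$ be its expected number of births during an independent exponential time with mean $L_i$. Put
$$g(k)=\sum_ip_iL_ig_i(k),\qquad\delta_k=g(k-1)-g(k)\quad(k\ge2).$$
A higher starting level gives a stochastically higher final level. It also gives stochastically fewer births, because the rates are nonincreasing in the level. Hence
$$0\le\delta_k\le1,\qquad\sum_{k\ge2}\delta_k\le g(1).\tag{8}$$

Let $N_k$ be the expected number of services of the tagged queue that begin in $[0,t]$ with at least $k$ customers present. By (5),
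$$N_1=\rho t-H_2(t),\qquad N_k=\int_0^tc_{k+1}\,du=\rho\int_0^ts_k^d\,du-H_{k+1}(t)\quad(k\ge2).$$
Since $a_l(u)\le a_l(\infty)$, a phase-$i$ service that begins at level $k$ sees at most $g_i(k)$ arrivals on average. Therefore
$$
\begin{aligned}
\int_0^t\sum_iL_i\sum_{k\ge1}a_kx_{k,i}\,du
&\le\sum_{k\ge1}(N_k-N_{k+1})g(k)\\
&=N_1g(1)-\sum_{k\ge2}\delta_kN_k\\
&\le\rho t\,g(1)-\rho\sum_{k\ge2}\delta_k\int_0^ts_k^d\,du .
\end{aligned}
$$
The last step uses $\sum_{k\ge2}\delta_kH_{k+1}(t)\le g(1)H_2(t)$. Now (4), (8) and $s_k\le\pi_k$ give
$$\frac1t\int_0^t(T(u)-1)\,du\le g(1)+\sum_{k\ge2}(1-\delta_k)\pi_k^d.\tag{9}$$

To identify the right side, consider the tagged queue at the fixed point. Services begin at total rate $\rho$, and at levels at least $k\ge2$ at rate $\rho\pi_k^d$. During a phase-$i$ service begun at level $k$, the expected time integral of the number of waiting customers is $L_i(k-1+g_i(k))$, because the service time is exponential. Averaging over the phase gives $k-1+g(k)$. Summation by parts yields
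$$\sum_{k\ge2}\pi_k=\rho g(1)+\rho\sum_{k\ge2}(1-\delta_k)\pi_k^d .$$
The right side of (9) thus equals $T_\infty-1$. We have proved the following theorem.

**Theorem 1.** *For Poisson arrivals, hyperexponential service times, $d\ge2$, $0<\rho<1$ and $t>0$, the initially empty model satisfies*
$$\frac1t\int_0^tT(u)\,du\le T_\infty .$$

By Proposition 1(a), the same bound holds with $n$ servers up to $o(1)$. Since $T\ge0$, we also get a bound for shorter windows.

**Corollary 2.** *Under the same assumptions, for $0<w\le t$,*
$$\frac1w\int_{t-w}^tT(u)\,du\le\frac tw\,T_\infty .$$

**Remark 2.** For exponential service times, (4) reduces to $T(t)=\sum_{k\ge0}s_k(t)^d$. This is nondecreasing in $t$, so no averaging is needed. This is the case treated in [12].

## 4 Two Phases and Two Transient Estimates

In this section we show how an overshoot arises, and prepare the estimates that allow us to enlarge it.

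### 4.1 An example with two phases

Fix $\rho$ and let $d\to\infty$. Take
$$M=1,\qquad v_0=v_1=\frac\rho2,\qquad L_1=\frac d{24}\Big(\frac{3\rho}4\Big)^{-d}.$$
These values determine $p_1$, $p_0$ and $L_0\le1$. By (7), we have $\pi_2\le\rho/2+\rho^{d+1}$ and $\pi_{k+1}\le\rho L_1\pi_k^d$. Since $L_1\pi_2^{d-1}\to0$, it follows that $T_\infty\le3/2+o(1)$.

Let $t_*=L_1\log2$. By (6), $s_1(t)\le\rho(1-e^{-t/L_1}/2)$. This upper bound is log-concave. At $t_*$ it has value $3\rho/4$ and logarithmic derivative $1/(3L_1)$. Hence (5) gives
$$s_2(t_*)\le\rho\int_0^{t_*}s_1^d\,du\le\rho\Big(\frac{3\rho}4\Big)^d\frac{3L_1}d=\frac\rho8 .$$
Since $b\ge\rho(1-\rho^d)$, equation (2) gives $y_{1,i}(t)\ge(1-\rho^d)v_i(1-e^{-t/L_i})$. Thus $x_{1,1}(t_*)\ge\rho/8-o(1)$ and $s_1(t_*)^{d-1}\sim(3\rho/4)^{d-1}$. By (1) and (4),
$$T(t_*)\ge L_1s_1(t_*)^{d-1}x_{1,1}(t_*)\ge(1-o(1))\frac d{144}.$$

Long services accumulate for a time of order $L_1$ with almost nobody waiting behind them. They then attract customers within a window of order $L_1/d$. To obtain an unbounded ratio with $d$ fixed, we will narrow this window repeatedly.

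### 4.2 The mass of each phase

Write $f(z)=z/(1+z)$.

**Lemma 2.** *For $k\ge1$,*
$$y_{k+1,i}(t)\le v_i\big[f(a_k(t)L_i)+s_{k+1}(t)^d\big].\tag{10}$$
*For $k\ge0$, $u\ge0$, $\tau>0$ and $t\ge u+\tau$,*
$$y_{k+1,i}(t)\ge v_i\Big[\prod_{l=1}^kf(a_l(u)L_i)-e^{-\tau/L_i}-\frac H{\rho L_i}\Big].\tag{11}$$

**Proof.** By (3), (5), (6) and monotonicity, $z=y_{k+1,i}$ satisfies on $[0,t]$
$$z'\le a_k(t)(v_i-z)+\frac{v_is_{k+1}(t)^d-z}{L_i},\qquad z(0)=0.$$
So $z$ stays below the root of the right side, which gives (10).

Let $E_l$ be independent exponential variables with rates $a_l(u)$. A phase-$i$ service begun at time $t-r\ge u$ is still in progress at $t$ with probability $e^{-r/L_i}$. Meanwhile the queue only grows, at rates at least $a_l(u)$. Therefore
$$y_{k+1,i}(t)\ge\int_0^\tau p_ib(t-r)e^{-r/L_i}P(E_1+\dots+E_k\le r)\,dr .$$
By (5), replacing $b$ with $\rho$ changes the integral by at most $p_iH$. Extending it to $[0,\infty)$ then adds at most $v_ie^{-\tau/L_i}$. The resulting integral equals $v_i\prod_lf(a_l(u)L_i)$. ∎

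### 4.3 Transmission of an increment

For $h>0$, put $\Delta_k(t)=s_k(t+h)-s_k(t)\ge0$. The next lemma shows that an increment at one level forces an increment at the next. It has no additive error term, so it applies to increments of any size.

**Lemma 3.** *For $k\ge1$ and $t>0$,*
$$\Delta_{k+1}(t)\ge\frac{d-1}2\sum_i\int_0^tx_{k,i}(u+h)\,\frac{a_k(u)\Delta_k(u)}{s_k(u)}\,e^{-(t-u)(1/L_i+a_k(t))}\,du .$$

**Proof.** Couple the tagged queue $Q(u)$ with a copy $\widetilde Q(u)$ started $h$ time units earlier. Use a common planar Poisson process of unit intensity for arrivals. A point $(u,z)$ is an arrival to $Q$ if $z\le a_{Q(u-)}(u)$, and to $\widetilde Q$ if $z\le a_{\widetilde Q(u-)}(u+h)$. Couple completions as in Proposition 1, using an independent Poisson process.

Since $a_l(u)\le a_l(u+h)$, levels and ages remain ordered. Consequently
$$\Delta_{k+1}(t)=P\big(Q(t)\le k<\widetilde Q(t)\big).$$
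This event occurs if there is an arrival point $(u,z)$, with $0<u<t$, such that:

- $\widetilde Q(u-)=k$ and $a_k(u)<z\le a_k(u+h)$;
- the current service of $\widetilde Q$ lasts beyond $t$;
- no arrival point lies below the graph of $a_k$ during $(u,t]$.

At most one point has these properties, since $\widetilde Q$ stays above $k$ from $u$ to $t$. The probability that such a point exists thus equals the expected number of them, which is
$$\sum_i\int_0^tx_{k,i}(u+h)\big(a_k(u+h)-a_k(u)\big)\,e^{-(t-u)/L_i}\exp\Big(-\int_u^ta_k\Big)\,du .$$

The polynomial $a_k$ is convex in $s_k$ and nondecreasing in $s_{k+1}$. Its terms $s_k^ls_{k+1}^{d-1-l}$ are nondecreasing in $l$, so $s_k\,\partial a_k/\partial s_k\ge(d-1)a_k/2$. Hence
$$a_k(u+h)-a_k(u)\ge\frac{(d-1)a_k(u)\Delta_k(u)}{2s_k(u)} .$$
Finally, $\int_u^ta_k\le(t-u)a_k(t)$. ∎

## 5 A Cascade of Service Phases

In this section we construct the service distributions. Fix $d\ge100$, $\rho\in(0,1)$ and $\eta>0$.

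The phases have four roles. Phase $0$ carries nearly all the load. Phases $1,\dots,m$ amplify a small rise in $s_1$. About $\log_2m$ further phases turn the amplified rise into a change of one arrival rate by a very large factor. The last phase supplies both the initial rise and the long services behind which customers are caught.

### 5.1 The construction

For large $m$, let $\ell$ be the integer with $m/75\le2^\ell<2m/75$. Put
$$M=m+\ell+1,\qquad\Lambda=(d/43)^m .$$
The number of phases is $M+1\le m+\log_2m$. Define
$$q_j=\tfrac12\quad(0\le j\le m),\qquad q_{m+i}=2^{-2^i}\quad(1\le i\le\ell).$$
Then $q_j^2\le q_{j+1}\le q_j$.

For a small parameter $\varepsilon>0$, let
$$V_0=2\varepsilon,\qquad V_{j+1}=q_jV_j\quad(0\le j<M),\qquad V_{M+1}=0 .$$
For $1\le j\le M$, define the loads and thresholds
$$v_j=V_j-V_{j+1},\qquad\theta_j=\frac{V_{j-1}+V_j}2 .$$
Thus $V_j$ is the total load of phases $j,\dots,M$ for $j\ge1$, and $V_1=\varepsilon$. The means and time scales are
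$$L_j=\frac1{10\rho\theta_j^{d-1}}\quad(1\le j<M),\qquad h=\frac1{10\rho\theta_M^{d-1}},\qquad L_M=\Lambda h,\qquad\tau=10L_{M-1}.$$
Finally, put
$$p_j=\frac{v_j}{\rho L_j}\quad(j\ge1),\qquad p_0=1-\sum_{j\ge1}p_j,\qquad v_0=\rho-\varepsilon,\qquad L_0=\frac{v_0}{\rho p_0}.$$

Let $\kappa(\varepsilon)$ be the least $k\ge1$ with $\rho^k\le\varepsilon$. We take $\varepsilon$ small enough that
$$\varepsilon\le\rho\min\{\eta,\tfrac14\},\qquad\Big(\frac{2\varepsilon}{1-\rho}\Big)^d\le\frac\varepsilon5,\qquad\varepsilon L_1\ge\frac{10^6\kappa(\varepsilon)}{\rho(1-\rho)}.\tag{12}$$
These conditions do not involve $m$. The last holds for small $\varepsilon$ because $\varepsilon L_1$ is a constant multiple of $\varepsilon^{2-d}$. They imply $p_0\ge v_0/\rho\ge1-\eta$ and $\tfrac12\le L_0\le1$. We have thus defined a service distribution with mean one.

Since $\theta_{j+1}/\theta_j\le q_{j-1}\le q_j^{1/2}$, the time scales are well separated:
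$$\frac{L_j}{q_j}\le2^{-48}L_{j+1}\quad(1\le j<M-1),\qquad\frac{L_{M-1}}h\le q_{M-1}\le2^{-m/75}.\tag{13}$$
We also have
$$V_M\ge\varepsilon2^{-m-4m/75}\ge\varepsilon\,(2.1)^{-m},\qquad\Lambda\le2^{m(d-1)/80}.\tag{14}$$
The second bound follows from $\log_2(d/43)\le d/(43e\log2)\le(d-1)/80$. Hence, for all $m$ beyond a bound depending only on $d$,
$$\Lambda(6q_{M-1})^{d-1}\le\tfrac1{10},\qquad q_{M-1}\le10^{-4},\qquad(M+1)\tau\le h,\qquad\Lambda\ge8.\tag{15}$$
We assume (12) and (15) from now on.

### 5.2 Small rates propagate

**Lemma 4.** *Let $k\ge1$ and $1\le j<M$. Suppose that $a_kL_j\le1.6q_j$ at some time. Then $s_{k+1}\le\theta_{j+1}$ at that time. Moreover:*

*(a) if $j<M-1$, then $a_{k+1}L_{j+1}\le1.3q_{j+1}$;*

*(b) if $j=M-1$, then $s_{k+1}\le6V_M$, and $s_{l+1}\le s_l/100$ for all $l\ge k+1$.*

**Proof.** Apply (10) to the phases $i\le j$ and (6) to the others. This gives
$$s_{k+1}\le V_{j+1}+v_jf(1.6q_j)+a_k\sum_{i<j}v_iL_i+\rho s_{k+1}^d .$$
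By (12) and (13),
$$\sum_{i<j}v_iL_i\le1+2^{-47}V_jL_j\le10^{-4}V_jL_j.$$
So the third term is at most $1.6\cdot10^{-4}V_{j+1}$. The fourth is at most $a_ks_{k+1}\le10^{-6}s_{k+1}$. The first two terms sum to $\varphi(q_j)\theta_{j+1}$, where
$$\varphi(q)=\frac{5.2q}{(1+q)(1+1.6q)} .$$
It follows that
$$s_{k+1}\le1.001\,\varphi(q_j)\,\theta_{j+1}\le\min\{q_j^{1/20},\,6q_j\}\,\theta_{j+1}.$$
For the last step, use $\varphi(1/2)=26/27$ when $q_j=1/2$, and $\varphi(q)\le\sqrt{2.6q}$ when $q_j\le1/4$.

If $j<M-1$, then (1) and $d\ge100$ give
$$a_{k+1}L_{j+1}\le\frac d{10}\,q_j^{(d-1)/20}\le\frac d{10}\,2^{-(d-41)/20}q_j^2\le1.3q_{j+1}.$$

If $j=M-1$, then $s_{k+1}\le6q_{M-1}\theta_M\le6V_M$. By (15), $\rho L_Ms_{k+1}^{d-1}\le1/100$. Now apply (7) with $j=M$. ∎

To start this recursion, we use two facts. First, (7) with $j=0$ gives
$$s_{k+1}\le\rho s_k^d+\varepsilon.\tag{16}$$
Second, since $\theta_1=1.5\varepsilon$, inequality (1) gives
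$$s_k\le1.2\varepsilon\quad\Longrightarrow\quad a_kL_1\le\frac d{10}(0.8)^{d-1}\le1.3q_1.\tag{17}$$

**Lemma 5.** *For all $t$, we have $s_{\kappa(\varepsilon)+1}(t)\le1.2\varepsilon$. Moreover, $T_\infty\le T_{\exp}+o(1)$ as $\varepsilon\to0$, uniformly in $m$.*

**Proof.** From $s_1\le\rho$ and (16), we get $s_k\le\rho^k+\varepsilon/(1-\rho)$. In particular $s_{\kappa(\varepsilon)}\le2\varepsilon/(1-\rho)$. The first claim follows from (12) and (16).

By (17) and Lemma 4, $\pi_{\kappa(\varepsilon)+j}\le\theta_j$ for $1\le j\le M$. Each later term is at most $1/100$ of its predecessor. Thus $\sum_{k>\kappa(\varepsilon)}\pi_k\le4\varepsilon$.

For fixed $k$, iteration of (16) gives $\pi_k\le\rho^{(d^k-1)/(d-1)}+o(1)$. For fixed $K$, the terms with $K<k\le\kappa(\varepsilon)$ sum to at most $(\rho^K+\varepsilon\kappa(\varepsilon))/(1-\rho)$. Let $\varepsilon\to0$ and then $K\to\infty$. ∎

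We can now fix $\varepsilon^+>0$, independent of $m$, such that every $\varepsilon\le\varepsilon^+$ satisfies (12) and
$$T_\infty\le T_{\exp}+\eta,\qquad H\le\frac1{1-\rho}.\tag{18}$$
Put $\kappa=\kappa(\varepsilon^+)$. This integer stays fixed when $\varepsilon\le\varepsilon^+$ varies. We have $\kappa\le\kappa(\varepsilon)$, and $\kappa+1\le\tau$ by (12).

We associate phase $j$ with level $\kappa+j$, and define
$$\lambda_j(t)=a_{\kappa+j}(t)L_j\quad(1\le j<M),\qquad\lambda_M(t)=a_{\kappa+M}(t)h .$$
These functions are nondecreasing. Since $1.03^{99}>12.5$, inequality (1) gives
$$s_{\kappa+j}\ge1.03\,\theta_j\quad\Longrightarrow\quad\lambda_j>5/4.\tag{19}$$

### 5.3 Large rates propagate

**Lemma 6.** *Let $\varepsilon\le\varepsilon^+$ and $1\le j<M$. Suppose that $\lambda_j(u)\ge1.6q_j$, and let $t\ge u+\tau$.*

*(a) If $\lambda_j(u)\ge5/4$, then $\lambda_{j+1}(t)\ge5/4$.*

*(b) If $\lambda_j(t)\le5/4$, then $x_{\kappa+j,j}(t)\ge0.444\,v_j$.*

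**Proof.** Put $k=\kappa+j$. By Lemma 4 and (17), the hypothesis forces $\lambda_i(u)>1.6q_i$ for $1\le i<j$, and $s_{\kappa+1}(u)>1.2\varepsilon$. By (16), we then have $a_l(u)\ge\rho s_\kappa(u)^d\ge\varepsilon/5$ for $l\le\kappa$. Hence (12) and (13) give
$$\sum_{l=1}^{k-1}\frac1{a_l(u)}\le\frac{5\kappa}\varepsilon+\sum_{i=1}^{j-1}\frac{L_i}{q_i}\le10^{-4}L_j .$$
For $j\le i<M$, we have $e^{-\tau/L_i}\le e^{-10}$ and $H/(\rho L_i)\le10^{-6}$. Use $\prod_lf(z_l)\ge1-\sum_l1/z_l$ in (11). For these phases we obtain
$$y_{k,i}(t)\ge v_i(1-2\cdot10^{-4}),\qquad y_{k+1,i}(t)\ge v_i\big(f(a_k(u)L_i)-2\cdot10^{-4}\big).\tag{20}$$

In case (a), $f(a_k(u)L_j)\ge5/9$, and $f(a_k(u)L_i)\ge1-2^{-48}$ for $j<i<M$. The omitted phase $M$ has load $V_M\le10^{-4}V_j$. Summing (20) gives
$$s_{k+1}(t)\ge\tfrac59v_j+V_{j+1}-4\cdot10^{-4}V_j .$$
Since $\theta_{j+1}=(1+q_j)V_j/2$ and $q_j\le1/2$, we get
$$\frac{s_{k+1}(t)}{\theta_{j+1}}\ge\frac{2(5+4q_j)}{9(1+q_j)}-8\cdot10^{-4}\ge\frac{28}{27}-8\cdot10^{-4}>1.03 .$$
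Now apply (19).

In case (b), (19) gives $s_{k+1}(t)\le1.03\theta_j<1/2$. By (10), $y_{k+1,j}(t)\le v_j(5/9+2^{-100})$. Subtract this from the first bound in (20). ∎

## 6 Unbounded Overshoot

In this section we tune $\varepsilon$ so that the cascade switches at time $L_M$. We then show that the switch takes only a time of order $L_M/\Lambda$.

**Theorem 3.** *Let the arrivals be Poisson, and fix $d\ge100$, $0<\rho<1$ and $\eta>0$. For every sufficiently large $m$, there is a hyperexponential service distribution with mean one and at most $m+\log_2m$ phases such that:*

*(a) one phase accounts for at least a fraction $1-\eta$ of the customers and of the work;*

*(b) $T_\infty\le T_{\exp}+\eta$;*

*(c) for some $t>w>0$ with $t/w\le(d/43)^m$, the initially empty model satisfies*
$$\frac1w\int_{t-w}^tT(u)\,du\ge\Big(\frac d{91}\Big)^m .$$

**Proof.** We use the distribution of Section 5. Parts (a) and (b) hold for every $\varepsilon\le\varepsilon^+$. Put $t_0=L_M$. Below, $c$ denotes positive constants that depend only on $d$, $\rho$ and $\eta$.

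**Step one: choosing $\varepsilon$.** Let $x_k=s_k-s_{k+1}$. The arrival rates are at most $d$ and the completion rates are at most $2$. Hence
$$x_0\ge1-\rho,\qquad x_{k+1}'\ge\rho x_k^d-(d+2)x_{k+1}.$$
It follows that $x_{k+1}(t)\ge\rho e^{-(d+2)}\inf_{[t-1,t]}x_k^d$ for $t\ge1$. By induction, there is $\beta>0$, independent of $m$ and $\varepsilon$, such that
$$x_k(t)\ge\beta\qquad(0\le k\le\kappa+1,\ \ t\ge\kappa+1).\tag{21}$$

Let $\varepsilon^-=\min\{\beta/2,\varepsilon^+\}$. When $\varepsilon=\varepsilon^-$, (19) and (21) give $\lambda_1(\kappa+1)\ge5/4$. Since $\kappa+1+m\tau\le t_0$, repeated use of Lemma 6(a) gives $\lambda_m(t_0)\ge5/4$. When $\varepsilon=\varepsilon^+$, Lemmas 4 and 5 and (17) give $\lambda_m(t_0)\le0.65$.

For fixed $m$, the time $t_0$ and the solution of (2)–(3) depend continuously on $\varepsilon$. We can therefore choose $\varepsilon\in[\varepsilon^-,\varepsilon^+]$ such that
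$$\lambda_m(t_0)=0.8=1.6q_m .$$
Applying Lemma 4 from phase $m$ onward gives
$$s_{\kappa+M+1}(t_0)\le0.06\,V_M.\tag{22}$$
If $\lambda_j(t_0)\le0.8$ for some $j<m$, the same lemma would give $\lambda_m(t_0)\le0.65$. Hence
$$\lambda_j(t)\ge0.8\qquad(1\le j\le m,\ \ t\ge t_0).\tag{23}$$

**Step two: a small rise at the first level.** By (2) and (5), $s_1=\sigma-r$, where
$$\sigma(t)=\sum_iv_i(1-e^{-t/L_i}),\qquad r(t)=\sum_ip_i\int_0^te^{-(t-u)/L_i}H_2'(u)\,du .$$
Here $r\ge0$ and $\int_0^\infty r=H$. So every interval $[t+h/2,t+h]$ contains a point at which $r\le2H/h$.

Both $s_1$ and $\sigma$ are nondecreasing, and $\sigma'\ge e^{-2}V_M/L_M$ on $[0,2L_M]$. Thus, for $t_0\le t\le t_0+h$,
$$\Delta_1(t)\ge\sigma(t+h/2)-\sigma(t)-\frac{2H}h\ge\frac{V_M}{15\Lambda}-\frac{2H}h .$$
Since $\theta_M\le2^{-m}$, we have $1/h\le10\cdot2^{-m(d-1)}$. By (14), (18) and $\varepsilon\ge\varepsilon^-$, the term $2H/h$ is $o(V_M/\Lambda)$ as $m\to\infty$. For large $m$, we conclude that
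$$\Delta_1(t)\ge\frac{V_M}{20\Lambda}\qquad(t_0\le t\le t_0+h).\tag{24}$$

**Step three: amplification.** We claim that, for large $m$,
$$\lambda_j(t_0+2h)>5/4\quad\text{for some }j\le m.\tag{25}$$
Suppose not. Then (19) and (23) show that, throughout $[t_0,t_0+2h]$,
$$0.8\le\lambda_j\le5/4,\qquad s_{\kappa+j}\le1.03\,\theta_j\qquad(1\le j\le m).\tag{26}$$

For $1\le k\le\kappa$ and $t\ge t_0+1$, restrict the integral in Lemma 3 to $[t-1,t]$. By (1) and (21), $\Delta_{k+1}(t)\ge c\inf_{[t-1,t]}\Delta_k$. Since $\kappa$ does not depend on $m$, (24) gives
$$\Delta_{\kappa+1}(t)\ge\frac{cV_M}\Lambda\qquad(t_0+\kappa\le t\le t_0+h).$$

Next let $k=\kappa+j$ with $1\le j<m$, and let $t_0+\tau\le t\le t_0+h$. In Lemma 3, keep only phase $j$ and the times $u\in[t-\tau,t]$. For these times $t_0+\tau\le u+h\le t_0+2h$, so Lemma 6(b) gives $x_{k,j}(u+h)\ge0.444v_j$. Also $\theta_j=3v_j$ and $\tau\ge10L_j$. Using (26), we obtain
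$$
\begin{aligned}
\Delta_{k+1}(t)&\ge\frac{d-1}2\cdot0.444\,v_j\cdot\frac{0.8/L_j}{3.09\,v_j}\cdot\frac{4L_j}9\,(1-e^{-22})\inf_{[t-\tau,t]}\Delta_k\\
&\ge0.0255\,(d-1)\inf_{[t-\tau,t]}\Delta_k\\
&\ge\frac d{40}\inf_{[t-\tau,t]}\Delta_k .
\end{aligned}
$$
Because $\kappa+m\tau\le h$, we can iterate this over $j=1,\dots,m-1$. With (14), this yields
$$\Delta_{\kappa+m}(t_0+h)\ge c\Big(\frac d{40}\Big)^m\frac{V_M}\Lambda\ge c\Big(\frac{43}{84}\Big)^m .$$
On the other hand, (26) gives $\Delta_{\kappa+m}(t_0+h)\le1.03\,\theta_m\le2^{-m}$. Since $43/84>1/2$, this is a contradiction for large $m$. This proves (25).

Now apply Lemma 6(a) repeatedly, starting from (25). Since $M\tau\le h$, we get $\lambda_M(t_0+3h)\ge5/4$. Therefore
$$a_k(t)\ge1/h\qquad(k\le\kappa+M,\ \ t\ge t_0+3h).\tag{27}$$

**Step four: the customers caught behind the longest services.** Apply (11) with $k=0$ and $u=0$, using the time lag $t_0$. This gives $y_{1,M}(t_0)\ge0.6V_M$. By (22), with probability at least $V_M/2$ the tagged queue is, at time $t_0$, in phase $M$ and at a level at most $\kappa+M$.

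Given this event, the current service lasts beyond $t_0+4h$ with probability $e^{-4/\Lambda}\ge1/2$. Suppose that it does. If no customer has arrived by time $t_0+3h$, the level is unchanged and (27) applies. Hence at least one customer arrives during $[t_0,t_0+4h]$ with probability at least $1-e^{-1}>1/2$.

The expected number of arrivals in this interval that find a phase-$M$ service therefore satisfies
$$\int_{t_0}^{t_0+4h}\sum_{k\ge1}a_kx_{k,M}\,du\ge\frac{V_M}8 .$$
By (4) and (14), for large $m$,
$$\frac1{4h}\int_{t_0}^{t_0+4h}T(u)\,du\ge\frac{\Lambda V_M}{32\rho}\ge\frac{\varepsilon^-}{32}\Big(\frac d{90.3}\Big)^m\ge\Big(\frac d{91}\Big)^m .$$
Take $t=t_0+4h$ and $w=4h$. Then $t/w=1+\Lambda/4\le\Lambda$, which proves (c). ∎

The following corollary gives the consequences for finite systems and for Corollary 2.

**Corollary 4.** *Let the arrivals be Poisson, and fix $d\ge100$ and $0<\rho<1$.*

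*(a) For every $K$, there are a hyperexponential service distribution and a time $t$ with the following property. For all sufficiently large $n$, a customer arriving at time $t$ in the initially empty $n$-server system has expected sojourn time more than $K$ times the stationary value of that system.*

*(b) Suppose that $\gamma\ge0$ and $C=C(d,\rho)$ satisfy*
$$\frac1w\int_{t-w}^tT(u)\,du\le C\Big(\frac tw\Big)^\gamma T_\infty$$
*for all hyperexponential service distributions with mean one and all $0<w\le t$. Then*
$$\gamma\ge\frac{\log(d/91)}{\log(d/43)} .$$

**Proof.** Apply Theorem 3 with $\eta=1$. For (a), take $m$ so large that $(d/91)^m>K(T_{\exp}+1)$. Choose a time in the window at which $T$ is at least its average, and use Proposition 1(a) and (c).

For (b), Theorem 3 gives $(d/91)^m\le C(d/43)^{\gamma m}(T_{\exp}+1)$ for all large $m$. Take $m$th roots and let $m\to\infty$. ∎

Corollary 2 gives $\gamma=1$ with $C=1$. The lower bound in (b) tends to $1$ as $d\to\infty$.

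## 7 Concluding remarks

For Poisson arrivals and hyperexponential service times, the limiting equilibrium sojourn time bounds the average over all customers who have entered an initially empty system by a given time. For $d\ge100$, no multiple of it depending only on $d$ and $\rho$ bounds the expected sojourn time at each arrival time. This happens although every fraction $s_k(t)$ increases to a fixed point with a doubly exponential tail. Poisson processes are Markovian arrival processes and hyperexponential distributions are of phase type, so the counterexamples lie within the model of [8].

Several questions remain. We have not optimized the number $100$, and we do not know the largest overshoot for $2\le d\le99$. In particular, we do not know whether $T(t)\le T_\infty$ always holds for two choices and hyperexponential service. The examples use widely separated service means and take $n\to\infty$ first, so the largest overshoot at a given $n$ is also open. Finally, the proof of Theorem 1 relies on $s_k(t)\le\pi_k$, and we make no claim about the bound on average for other PH distributions.
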